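\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\err}{err}

\title{Optimal rates for deformation-based learning of the Poisson equation on arbitrary domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many trunk functions a deformation-based model needs in order to represent solutions of the Poisson equation, with zero Dirichlet data and bounded sources, on all bounded open sets in $\R^d$ of volume at most one. Nothing is assumed about topology or boundary regularity. The deformations are Borel bijections from a fixed cube. They may be discontinuous and may depend on the domain and on the number $p$ of trunk functions, but not on the source. There are four results. (1) For $d=2,3$, the optimal $L^2$ error under bounded volume distortion has exact order $p^{-2/d}$, the same as for a single cube. (2) For $d\ge4$ it is $p^{-1/d-1/(2(d-2))}$ up to logarithms, so the variation of the domain changes the exponent precisely when $d\ge5$. (3) In the uniform norm, where no distortion bound is imposed, the optimal error is $p^{-1/d}$ up to a logarithm. (4) Models that predict in physical coordinates on a bounding box have optimal $L^2$ error $p^{-1/d}$, up to a logarithm if $d=2$, and their worst-case uniform error does not tend to zero. A main ingredient is an estimate valid on all these open sets: on any ball of radius $r$, each solution is within $Cr$ of a multiple of the torsion function. The rates concern the trunk dimension only, not the size of the branch network or of the training set.
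\end{abstract}

\section{Introduction}

Neural operators such as DeepONet \cite{deeponet} and MIONet \cite{mionet} write the solution of a PDE as a combination of $p$ trunk functions, with coefficients supplied by branch networks. All inputs share the trunk. However the branches are built and trained, the error is therefore at least the distance from the solution to one $p$-dimensional space \cite{lmk}. When the domain is part of the input, one must first decide where this space lives. Geo-FNO \cite{geofno} and DIMON \cite{dimon} place it on a reference domain and pull solutions back by diffeomorphisms.

Xiao, Jin and Tang \cite{xjt} organized such methods into two subframeworks. In D2D the trunk lives on the reference domain. In D2E it lives on a box containing all the domains, and the prediction is restricted to the domain at hand. They proved convergence, without rates, for the Poisson equation on planar star domains, and they recommended D2E for the regularity of its predictions. They also observed that a deformation only has to be a Borel bijection, and used this to slide one square along another. This observation is our starting point. A Borel bijection is blind to topology, so one trunk might serve \emph{every} domain. We ask how large such a trunk has to be, and which subframework needs fewer functions.

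The closest quantitative result we know is due to Harbrecht and Schwab \cite{hs}. They use shape holomorphy to obtain expression rates for complete networks, on affine-parametric families of uniformly diffeomorphic domains. Changes of topology, which are studied in \cite{topology}, lie outside that setting. In model reduction, deformations are optimized to make solution sets compressible \cite{taddei,kabalan}. Widths for transported subspaces were introduced in \cite{rpm}, and entropy lower bounds for nonlinear reduced models of transport equations were proved in \cite{rw}. On one Lipschitz domain, the advantage of adaptive approximation is explained by the Besov regularity of Dahlke and DeVore \cite{dd}. We know of no earlier determination of the rate over all open sets and all Borel deformations of bounded volume distortion.

\textbf{Contributions.} For the Poisson equation with zero Dirichlet data and bounded sources, on bounded open sets of volume at most one, we prove the following.
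\begin{itemize}
\item In dimensions two and three, D2D with one explicit trunk and bounded volume distortion attains the $L^2$ rate $p^{-2/d}$. This is the Weyl rate, which cannot be improved even on a single cube.
\item In dimensions $d\ge4$ the optimal exponent is $\frac1d+\frac1{2(d-2)}$. The lower bound covers every trunk and every choice of deformations of bounded distortion.
\item In the uniform norm, with arbitrary Borel bijections, the optimal D2D exponent is $1/d$.
\item On open subsets of a cube, the optimal D2E exponent is $1/d$ in $L^2$, and there is no convergence in the uniform norm. For $d\le4$, D2E thus needs the square of the number of trunk functions that D2D needs, up to logarithms.
\end{itemize}
Our deformations depend on $p$ and use the torsion function of the domain. We do not claim that they vary continuously with the domain in a metric fixed beforehand.

Three classical ideas enter the proofs: the subdivision of cubes according to a measure, due to Birman and Solomyak \cite{bs}; the two-phase monotonicity formula \cite{acf,cjk}; and the critically perforated domains of Cioranescu and Murat \cite{cm}.

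Section \ref{sec:setup} defines the optimal errors. Section \ref{sec:main} states the theorems and the three lemmas behind the upper bounds. Section \ref{sec:examples} presents the extremal domains and two consequences, and Section \ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Problem setup}\label{sec:setup}

Let $d\ge2$ and
\[
U:=\{\Omega\subset\R^d:\ \Omega\text{ is bounded and open},\ 0<|\Omega|\le1\}.
\]
For $\Omega\in U$, let $S_\Omega f\in H_0^1(\Omega)$ be the weak solution of
\begin{equation}
\begin{cases}-\Delta u=f&\text{in }\Omega,\\ u=0&\text{on }\partial\Omega.\end{cases}
\end{equation}
Sources and solutions are extended by zero, and we use the representative of $u$ that is continuous in $\Omega$. The reference domain is $\Omega_0:=[0,1)^d$ and the bounding box is $V:=(0,1)^d$.

\begin{definition}[deformation]
A deformation of $\Omega\in U$ is a Borel bijection $\D:\Omega_0\to\Omega$. It has distortion at most $K$ if
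\begin{equation}\label{eq:distortion}
K^{-1}\frac{|E|}{|\Omega|}\le|\D^{-1}(E)|\le K\frac{|E|}{|\Omega|}\qquad\text{for all Borel }E\subset\Omega.
\end{equation}
\end{definition}

For a diffeomorphism, \eqref{eq:distortion} is a two-sided bound on the normalized Jacobian. It makes the D2D training loss on $\Omega_0$ equivalent to the mean square error on $\Omega$. Every bijection preserves the uniform norm, so no such condition is needed for that norm.

\begin{definition}[optimal errors]
Let
\begin{equation}
\E_2^{\rm D2D}(p;K):=\inf_{\substack{W\subset L^2(\Omega_0)\\ \dim W\le p}}\ \sup_{\Omega\in U}\ \inf_{\D}\ \sup_{|f|\le1}\ \dist_{L^2(\Omega_0)}\big((S_\Omega f)\circ\D,\,W\big),
\end{equation}
where $\D$ runs over the deformations of $\Omega$ of distortion at most $K$. Define $\E_\infty^{\rm D2D}(p)$ in the same way, using spaces of bounded Borel functions, the supremum over all points of $\Omega_0$, and all deformations. For $q\in\{2,\infty\}$, let
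\begin{equation}
\E_q^{\rm D2E}(p):=\inf_{\substack{W\subset L^q(V)\\ \dim W\le p}}\ \sup_{\Omega\in U,\ \Omega\subset V}\ \sup_{|f|\le1}\ \dist_{L^q(\Omega)}\big(S_\Omega f,\,W|_\Omega\big).
\end{equation}
\end{definition}

The trunk is chosen first, then one deformation $\D[\Omega]$ for each domain, and the source comes last. In D2E the prediction is unconstrained outside $\Omega$, as in \cite{xjt}.

\begin{remark}
Assumption 2 of \cite{xjt} also requires $\Omega\mapsto\D[\Omega]\in L^2(\Omega_0,\R^d)$ to be continuous for a metric on $U$ selected by the user. Any system has this property once $\norm{\D[\Omega]-\D[\Omega']}_{L^2}$ is added to the metric. We claim no more than this, and our lower bounds use no continuity.
\end{remark}

Positive constants $c,C$ depend only on $d$, and in the D2D lower bounds also on $K$. We write $\avg_E$ for the mean over $E$, and put $\kappa:=d/(d-2)$ when $d\ge3$. The identity $(d-1)\kappa=d+\kappa$ is used several times.

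\section{Optimal rates on arbitrary domains}\label{sec:main}

\subsection{D2D and D2E subframeworks}

\begin{theorem}[D2D in $L^2$]\label{thm:l2}
There is $K_0=K_0(d)$ such that the following holds for all $K\ge K_0$ and $p\ge2$.
\begin{enumerate}
\item[(i)] If $d\in\{2,3\}$, then
\[
c\,p^{-2/d}\le\E_2^{\rm D2D}(p;K)\le C\,p^{-2/d}.
\]
One can take $K_0=4$, and the upper bound remains true for all sources with $\norm{f}_{L^2(\Omega)}\le1$.
\item[(ii)] If $d\ge4$ and $\sigma:=\frac1d+\frac1{2(d-2)}$, then
\[
c\,(p\log p)^{-\sigma}\le\E_2^{\rm D2D}(p;K)\le C\,p^{-\sigma}(\log p)^3.
\]
\end{enumerate}
The upper bounds are attained by piecewise quadratics on a fixed partition of $\Omega_0$ into slabs.
\end{theorem}

Note that $\sigma=2/d$ for $d=4$, while $\sigma<2/d$ for $d\ge5$.

\begin{theorem}[D2D in the uniform norm]\label{thm:sup}
For all $d\ge2$ and $p\ge2$,
\[
c\,(p\log p)^{-1/d}\le\E_\infty^{\rm D2D}(p)\le C\,p^{-1/d}.
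\]
\end{theorem}

\begin{theorem}[D2E]\label{thm:d2e}
For all $d\ge2$ and $p\ge2$ we have $\E_\infty^{\rm D2E}(p)\ge c$ and
\[
C\,p^{-1/d}\ge\E_2^{\rm D2E}(p)\ge\begin{cases}c\,(p\log p)^{-1/2},&d=2,\\ c\,p^{-1/d},&d\ge3.\end{cases}
\]
\end{theorem}

The upper bounds for D2D are proved in Appendices \ref{app:low}--\ref{app:sup}, the lower bounds in Appendix \ref{app:lower}, and Theorem \ref{thm:d2e} in Appendix \ref{app:d2e}. All lower bounds use only subsets of $V$, so the comparison holds on a common class of domains.

\textbf{Pros and cons.} The optimal exponents of $1/p$ are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
&$L^2$, $d\le4$&$L^2$, $d\ge5$&uniform norm\\\hline
D2D&$2/d$&$1/d+1/(2d-4)$&$1/d$\\\hline
D2E&$1/d$&$1/d$&$0$\\\hline
\end{tabular}
\end{center}
On arbitrary domains D2D has the better exponent in every case. The price is the one identified in \cite{xjt}: its predictions inherit the discontinuities of the deformation. We obtain no estimate for their derivatives.

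\subsection{Local structure of solutions}

It suffices to prove the upper bounds when $|\Omega|=1$. Indeed, shrinking a domain by a factor $t\le1$ multiplies solutions by $t^2$ and $L^2$ norms of sources by $t^{d/2}$, and $t^{2-d/2}\le1$ for $d\le3$. We assume $|\Omega|=1$ in the rest of this section and in Appendices \ref{app:local}--\ref{app:sup}.

Write $S=S_\Omega$, and let $w:=S1$ be the torsion function. The maximum principle gives $|Sf|\le S|f|$. By Talenti's comparison with the ball of the same volume \cite{talenti}, and since $\int|\nabla w|^2=\int w$,
\begin{equation}\label{eq:bounded}
\norm{w}_{\infty}+\norm{\nabla w}_{L^1}\le C,\qquad\text{and}\qquad\norm{Sf}_\infty\le C\norm{f}_{L^2}\ \text{ if }d\le3.
\end{equation}
Let $f$ be bounded and $u=Sf$. Testing the equation with $\varphi\min(u^\pm/\varepsilon,1)$, where $0\le\varphi\in C_c^\infty(\R^d)$, and letting $\varepsilon\to0$ gives the familiar inequality
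\begin{equation}\label{eq:kato}
\Delta u^\pm\ge-|f|1_\Omega\qquad\text{in }\R^d.
\end{equation}
Define $\lambda[g]:=2g1_\Omega+\Delta Sg$ on $\R^d$, which is linear in the bounded function $g$. If $g\ge0$, then $\lambda[g]$ is a measure with $\lambda[g]\ge g1_\Omega$. Its mass is $2\int_\Omega g$, because $Sg$ has compact support. Splitting $f=f^+-f^-$ gives $|\Delta Sf|\le\lambda[|f|]$.

Dyadic cubes are half-open. Put $A:=6\sqrt d$. For a dyadic cube $Q$ with side $r$ and center $x_Q$, let $3Q$ be the concentric cube of side $3r$, and set
\[
B_Q:=B(x_Q,Ar),\qquad\omega_Q(y):=\min\Big(1,\frac{Ar}{|y-x_Q|}\Big),\qquad m_f(Q):=\int\omega_Q^{d+1}\,d\lambda[|f|].
\]
Then $3Q\subset\overline B(x_Q,Ar/4)$. With $k_r(z):=|z|^{2-d}$ for $d\ge3$ and $k_r(z):=\log(2Ar/|z|)$ for $d=2$, define
\[
e_{Q,f}(x):=r^{2-d}m_f(Q)+\int_{B_Q}k_r(x-y)\,d\lambda[|f|](y),\qquad x\in3Q.
\]
The index $f$ is omitted when $f=1$. Both $m_f$ and $e_{Q,f}$ increase with $|f|$, and
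\begin{equation}\label{eq:mass}
\sum_{Q\text{ of side }r}m_f(Q)\le C\norm{f}_{L^1(\Omega)},\qquad m_f(Q)^2\le m(Q)\,m_{f^2}(Q).
\end{equation}
The first inequality holds because $\sum_Q\omega_Q^{d+1}\le C$. The second is the Cauchy--Schwarz inequality for the positive functional $g\mapsto\int\omega_Q^{d+1}d\lambda[g]$.

\begin{lemma}[local expansion]\label{lem:local}
Let $f$ be bounded, $u=Sf$, and let $Q$ be a dyadic cube of side $r$. There are a polynomial $P_{Q,f}$ of degree at most two, linear in $f$, and a number $a_{Q,f}\ge0$, increasing with $|f|$, with the following properties.
\begin{enumerate}
\item[(a)] $|u-P_{Q,f}|\le Ce_{Q,f}$ a.e.\ on $3Q$, and $|\nabla^2P_{Q,f}|\le Cr^{-d}\int\omega_Q^d\,d\lambda[|f|]$.
\item[(b)] $|u|\le C(a_{Q,f}+e_{Q,f})$ a.e.\ on $3Q$, and $a_{Q,f}\le Ce_{Q,f}$ a.e.\ on $3Q\setminus\Omega$. Moreover,
\[
\sup_{3Q}|P_{Q,f}|\le C\big(a_{Q,f}+r^{2-d}m_f(Q)\big).
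\]
\item[(c)] $\avg_Qe_{Q,f}\le Cr^{2-d}m_f(Q)$. If $d\le3$, then $\int_Qe_{Q,f}^2\le Cr^{4-d}m_f(Q)^2$. If $d\ge3$, then
\[
|\{x\in Q:e_{Q,f}(x)>t\}|\le C(m_f(Q)/t)^\kappa\qquad\text{for all }t>0.
\]
\item[(d)] $w\le C(a_Q+r^2)$ a.e.\ on $3Q$. If $m(Q)\le r^d/2$, then $w\le Cr^2$ a.e.\ on $3Q$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:local}.\end{proof}

On a general open set, a solution can change by order one inside an arbitrarily small cube. The next lemma shows that all solutions do so with the same profile. Boundary Harnack principles, such as \cite{ds}, control quotients of solutions under hypotheses on the boundary. The estimate here is additive and needs no such hypothesis.

\begin{lemma}[proportionality to the torsion function]\label{lem:torsion}
For every $f$ with $|f|\le1$ and every dyadic cube $Q$ of side $r$, there is $\theta\in[-1,1]$ such that
\[
|Sf-\theta w|\le Cr\qquad\text{a.e.\ on }3Q.
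\]
\end{lemma}
\begin{proof}See Appendix \ref{app:torsion}.\end{proof}

\subsection{From local approximations to one trunk}

\begin{definition}[atlas]
A chart is a nonzero finite Borel measure $\pi$ on $\Omega_0\times\Omega$ whose first marginal is a multiple of Lebesgue measure. An atlas of distortion $K$ is a finite family of charts $\pi_i$ whose second marginals add up to a probability measure with density in $[K^{-1},K]$ on $\Omega$. Its error on a function $u$ is defined by
\[
\err(u)^2:=\sum_i\min_{\deg P\le2}\int|u(x)-P(z)|^2\,d\pi_i(z,x).
\]
\end{definition}

By an affine change of variable, $z$ may range over any cube in place of $\Omega_0$. The \emph{product chart} of a Borel set $E\subset\Omega$ is $dz\otimes1_Edx$. Its error is at most that of approximating $u$ by a constant in $L^2(E)$. Product charts of null sets are omitted.

Let $\mathcal F:=\{Sf:f\text{ bounded},\ \norm f_{L^2}\le1\}$ if $d\le3$, and $\mathcal F:=\{Sf:|f|\le1\}$ if $d\ge4$. This family is uniformly bounded by \eqref{eq:bounded}, and it is locally equicontinuous in $\Omega$ by interior regularity.

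\begin{lemma}[packing]\label{lem:packing}
Let $n_0,\dots,n_J$ be positive integers with sum $n$. There is a partition of $\Omega_0$ into $9n$ slabs, depending only on these integers, whose space $W$ of piecewise quadratics has the following property. Suppose that $\Omega$ has an atlas of distortion $K$ in which, for each $0\le j\le J$, at most $n_j$ charts have mass $\le2^{-j}/n$. Then $\Omega$ has a deformation $\D$ of distortion at most $4K$ such that
\[
\dist_{L^2(\Omega_0)}(u\circ\D,W)^2\le C\err(u)^2+C2^{-J}\qquad\text{for all }u\in\mathcal F.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:packing}.\end{proof}

\subsection{A summary of the construction}

The deformations in Theorem \ref{thm:l2} are built in four steps.
\begin{enumerate}
\item Subdivide dyadic cubes until each carries little of the measure $\lambda[1]$. This does not involve the source.
\item Approximate solutions by polynomials on the resulting cubes, using Lemma \ref{lem:local}. For $d\le3$ this is enough.
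\item For $d\ge4$, remove the points where the polynomials fail and group them by position and by the value of $w$. Fill the gaps by moving points in directions along which the linear part of $P_{Q,1}$ is constant. Lemma \ref{lem:torsion} makes both operations work for all sources at once.
\item Place the pieces in the fixed slabs, using Lemma \ref{lem:packing}.
\end{enumerate}

\section{Theoretical examples}\label{sec:examples}

\subsection{Example of perforated cubes}\label{sec:perforated}

The extremal domains are cubes with holes of the critical size of \cite{cm}. We need no homogenization theorem, because the relevant solutions are explicit.

Fix $\phi\in C_c^\infty(V)$ with $\phi=1$ on $[1/4,3/4]^d$. Fix $\zeta\in C_c^\infty(B(0,1))$ with $0\le\zeta\le1$ and $\zeta=1$ on $B(0,1/2)$. For small $s>0$, put
\[
\begin{aligned}
\rho&:=s^\kappa,&\chi(x)&:=\zeta(x/s)\,s^d|x|^{2-d}&&(d\ge3),\\
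\rho&:=se^{-1/s^2},&\chi(x)&:=\zeta(x/s)\,s^2\log(s/|x|)&&(d=2).
\end{aligned}
\]
Then $\rho=o(s)$, $\chi=1$ on $|x|=\rho$, and
\begin{equation}\label{eq:chi}
\Delta\chi=-\gamma s^d\delta_0+g,\qquad|g|\le C1_{B(0,s)},
\end{equation}
with $\gamma=\gamma(d)>0$. Write $\chi_b:=\chi(\cdot-b)$ and $V':=[1/3,2/3]^d$. For a $2s$-separated set $I\subset V'$, define $\Omega_I:=V\setminus\bigcup_{b\in I}\overline B(b,\rho)$ and
\[
u_I:=\alpha\Big(\phi-\sum_{b\in I}\chi_b\Big),\qquad
v_I(x):=\alpha\Big(x\phi(x)-\sum_{b\in I}\Big[b\chi_b(x)+\zeta\Big(\frac{x-b}s\Big)\frac{\rho^d(x-b)}{|x-b|^d}\Big]\Big).
\]
The $d+1$ components of $F_I:=(u_I,v_I)$ are smooth on $\overline{\Omega_I}$ and vanish on $\partial\Omega_I$. Their Laplacians are bounded by $C\alpha$ in $\Omega_I$, by \eqref{eq:chi} and because $x/|x|^d$ is harmonic and $\rho^d\le s^{d+1}$. We fix $\alpha=\alpha(d)>0$ so small that each component equals $S_{\Omega_I}f$ for some $|f|\le1$.

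For $|x|\ge\rho$ we have $|x|\chi(x)\le\rho$ if $d\ge3$, and $|x|\chi(x)\le s^3$ if $d=2$. Hence
\begin{equation}\label{eq:coordinates}
v_I(x)=x\,u_I(x)+o(s),\qquad\text{uniformly in $I$ and $x\in\Omega_I$}.
\end{equation}
Where $u_I$ is not small, the values of $F_I$ therefore reveal the position $x$. This is why no deformation can hide a hole.

\begin{lemma}[separation]\label{lem:separation}
Let $s$ be small, $I,I'\subset V'\cap2s\mathbb Z^d$, and $b\in I\setminus I'$. Put
\[
N_b:=\{x:\ |x-b|\le s/2,\ s\le\chi_b(x)\le1/2\}\subset\Omega_I.
\]
Then $|F_I(x)-F_{I'}(x')|\ge cs$ for all $x\in N_b$ and all $x'\in\Omega_{I'}$. The set $N_b$ has positive measure, and $|N_b|\ge cs^{d+\kappa}$ if $d\ge3$.
\end{lemma}
\begin{proof}
On $N_b$ we have $\alpha/2\le u_I\le\alpha(1-s)$. Suppose that $|F_I(x)-F_{I'}(x')|<cs$. By \eqref{eq:coordinates},
\[
u_I(x)(x-x')=v_I(x)-v_{I'}(x')+x'\big(u_{I'}(x')-u_I(x)\big)+o(s).
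\]
For small $c$ and $s$ this gives $|x-x'|\le s/2$. Then $|x'-b|\le s$, so $u_{I'}(x')=\alpha$. This is a contradiction if $c\le\alpha$.

For small $s$ the set $N_b$ is a nondegenerate shell. If $d\ge3$, its radii are $2^{1/(d-2)}s^{\kappa}$ and $s^{(d-1)/(d-2)}$, which gives the volume bound.
\end{proof}

\begin{remark}
For $d\ge3$, join the holes to $\partial V$ by disjoint polygonal arcs and delete the arcs. They have zero capacity and zero volume, so the solutions do not change. All our lower bounds for $d\ge3$ therefore hold already for open sets homeomorphic to a ball.
\end{remark}

\subsection{Other examples}

Let $d\le3$. Take the trunk $W={\rm span}\{\psi_1,\dots,\psi_p\}$ and the deformations $\D[\Omega]$ of Theorem \ref{thm:l2}(i), and write $\psi_j^\Omega:=\psi_j\circ\D[\Omega]^{-1}$.

\textbf{A linearity-preserving model.} Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the span of the $\psi_j^\Omega$. The theorem and \eqref{eq:distortion} give $\norm{S_\Omega-\Pi S_\Omega}\le Cp^{-2/d}$. Since $S_\Omega$ is self-adjoint, $\norm{S_\Omega-\Pi S_\Omega\Pi}\le2Cp^{-2/d}$. So there is a $p\times p$ matrix $g(\Omega)$ with
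\[
\Big\|S_\Omega f-\sum_{j,k=1}^pg_{jk}(\Omega)\langle f,\psi_k^\Omega\rangle\,\psi_j^\Omega\Big\|_{L^2(\Omega)}\le Cp^{-2/d}\norm f_{L^2(\Omega)}\qquad\text{for all }\Omega\in U.
\]
The same $p$ functions thus encode the source as well. The model is linear in $f$, which is the property used by the hybrid iterative method \cite{hj}.

\textbf{Variable coefficients and eigenfunctions.} Theorem \ref{thm:l2}(i) applies to every $u\in H_0^1(\Omega)$ with $\Delta u\in L^2(\Omega)$. Suppose that $-\nabla\cdot(k\nabla u)=f$ with a scalar Lipschitz coefficient $k\ge k_0>0$. Then $-\Delta u=(f+\nabla k\cdot\nabla u)/k$ and $\norm{\nabla u}_{L^2}\le C\norm f_{L^2}/k_0$. The same trunk and deformations therefore give the rate $p^{-2/d}$, with a constant depending on $k_0$ and $\norm{\nabla k}_\infty$. They also approximate every $L^2$-normalized Dirichlet eigenfunction with eigenvalue $\mu$, on every $\Omega\in U$, to within $C\mu p^{-2/d}$.

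\section{Conclusions}\label{sec:conclusions}

We have found the optimal trunk exponents of D2D and D2E for the Poisson equation on arbitrary domains, in $L^2$ and in the uniform norm. Once discontinuous deformations are admitted, all domains in two or three dimensions need no more trunk functions in $L^2$ than a single cube, up to a constant factor. From dimension five on, small holes force a worse exponent for all deformations of bounded distortion.

Three questions remain open: the exact logarithmic factors, the best rate when the deformations must be independent of $p$ or continuous in a prescribed metric, and the cost of computing the deformations and learning the coefficients.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

(a) Since $u$ has compact support, it is the Newtonian (for $d=2$, logarithmic) potential of $\nu:=-\Delta u$, and $|\nu|\le\lambda[|f|]$. Thus
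\[
u(x)=\gamma^{-1}\int_{B_Q}k_r(x-y)\,d\nu(y)+H_1(x),
\]
where $H_1$ is a constant plus the potential of the part of $\nu$ outside $B_Q$. For $j=2,3$ we have on $3Q$
\[
|\nabla^jH_1|\le C\int_{\R^d\setminus B_Q}|y-x_Q|^{2-d-j}\,d|\nu|(y)\le Cr^{2-d-j}\int\omega_Q^{d+j-2}\,d\lambda[|f|].
\]
Take $P_{Q,f}$ to be the quadratic Taylor polynomial of $H_1$ at $x_Q$.

(c) We have $\lambda[|f|](B_Q)\le m_f(Q)$. For $y\in B_Q$, $\int_Qk_r(x-y)dx\le Cr^2$, and $\int_Qk_r(x-y)^2dx\le Cr^{4-d}$ if $d\le3$. Minkowski's inequality gives the first two bounds. If $d\ge3$, then $\int_E|x-y|^{2-d}dx\le C|E|^{2/d}$, so $\int_Ee_{Q,f}\le C|E|^{2/d}m_f(Q)$ for every Borel $E\subset Q$. Apply this to $E=Q\cap\{e_{Q,f}>t\}$.

(b) Let $H\ge0$ be the harmonic function in $B_Q$ with $S|f|-H\in H_0^1(B_Q)$, and put $a_{Q,f}:=H(x_Q)$. By Harnack's inequality, $ca_{Q,f}\le H\le Ca_{Q,f}$ on $3Q$. The difference $S|f|-H$ is the Green potential in $B_Q$ of $-\Delta S|f|$, and the Green function of $B_Q$ is at most $Ck_r$. Hence $\big|S|f|-H\big|\le Ce_{Q,f}$ a.e.\ on $3Q$. The first two claims follow, since $|u|\le S|f|$ and $S|f|=0$ outside $\Omega$. For the third, use $\sup_{3Q}|P_{Q,f}|\le C\avg_Q|P_{Q,f}|$, then (a), the first claim and (c).

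(d) Take $f=1$ above. Since $-\Delta w\le1$, we have $w\le H+Cr^2$ in $B_Q$. If $m(Q)\le r^d/2$, then $|Q\cap\Omega|\le\lambda[1](Q)\le|Q|/2$. Averaging $a_Q\le Ce_Q$ over $Q\setminus\Omega$ and using (c) gives $a_Q\le Cr^2$. \qed

\section{Proof of Lemma \ref{lem:torsion}}\label{app:torsion}

We use the following theorem of Caffarelli, Jerison and Kenig \cite{cjk}; their continuity hypothesis is removed in \cite{bv,velichkov}. Let $v_1,v_2\in H^1(B(0,1))$ be nonnegative, with $v_1v_2=0$ a.e.\ and $\Delta v_i\ge-1$. Put $\Phi_i(R):=\int_{B(0,R)}|\nabla v_i|^2|x|^{2-d}dx$. Then
\begin{equation}\label{eq:cjk}
R^{-4}\Phi_1(R)\Phi_2(R)\le C\big(1+\Phi_1(1)+\Phi_2(1)\big)^2,\qquad0<R<1/2.
\end{equation}

Translate $x_Q$ to the origin, and write $u=Sf$, $R=Ar$ and $B=B_Q$. If $R\ge1/2$, then $\theta=0$ works by \eqref{eq:bounded}. Otherwise, since $|u|\le w$, we can choose $\theta\in[-1,1]$ with $\int_B(u-\theta w)=0$. Put $v:=(u-\theta w)/2=S((f-\theta)/2)$. Then $|v|\le C$, and $\Delta v^\pm\ge-1$ in $\R^d$ by \eqref{eq:kato}.

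It follows that $\Delta(v^\pm)^2\ge2|\nabla v^\pm|^2-2v^\pm$. Test this against the product of a cutoff equal to one on $B(0,1)$ and a mollification of the superharmonic function $|x|^{2-d}$. This bounds $\Phi_1(1)$ and $\Phi_2(1)$ by $C$ for the pair $v^+,v^-$. Hence \eqref{eq:cjk} gives
\[
\avg_B|\nabla v^+|^2\cdot\avg_B|\nabla v^-|^2\le C.
\]
By the choice of $\theta$, the functions $v^+$ and $v^-$ have the same mean $\beta$ on $B$. Their product vanishes, so their covariance is $-\beta^2$. The Cauchy--Schwarz and Poincar\'e inequalities yield
\[
\beta^2=\big|\avg_B(v^+-\beta)(v^--\beta)\big|\le CR^2\big(\avg_B|\nabla v^+|^2\cdot\avg_B|\nabla v^-|^2\big)^{1/2}\le CR^2.
\]
Finally, $\Delta v^\pm\ge-1$ and the mean value inequality give $v^\pm\le C(\beta+R^2)\le CR$ a.e.\ on $B(0,R/2)\supset3Q$. \qed

\section{Proof of Lemma \ref{lem:packing}}\label{app:packing}

Cut $\Omega_0$ perpendicularly to the first axis. For each $j$, make $n_j$ slabs of volume $2^{-j}/(8n)$. These have total volume at most $1/8$. Cut the rest into $8n$ equal slabs. Every slab then has volume at most $1/(8n)$.

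1. We first remove the smallest charts. Call a chart \emph{large} if its mass exceeds $1/(2n)$, \emph{of class $j$} if its mass lies in $(2^{-j-2}/n,2^{-j-1}/n]$ with $0\le j\le J$, and \emph{tiny} otherwise. At most $n_0\le n$ charts are not large. So the large charts have total mass at least $1/2$, and the tiny ones have total mass at most $2^{-J}$.

Add all tiny charts to one large chart; the sum is again a chart. The optimal polynomial of any chart is an orthogonal projection, so it satisfies $\sup_{\Omega_0}|P|\le C\norm P_{L^2(\Omega_0)}\le C\sup|u|\le C$. The merging therefore increases $\err(u)^2$ by at most $C2^{-J}$.

2. We assign slabs to charts. Give each chart of class $j$ its own slab of volume $2^{-j}/(8n)$. This is between $1/4$ and $1/2$ of its mass. Arrange the remaining slabs consecutively, according to their volumes, along an interval, whose length lies in $[7/8,1]$. Divide this interval in proportion to the masses of the large charts, and give each slab to the chart whose part contains its left endpoint.

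A large chart of mass $\mu$ has a part of length between $7\mu/8$ and $2\mu$. The volume it receives differs from that length by at most $1/(8n)<\mu/4$. Thus all slabs are used, and every chart receives between $1/4$ and $3$ times its mass.

3. For each slab $T$, rescale its chart to have mass $|T|$ and map the variable $z$ affinely from $\Omega_0$ onto $T$. Let $\pi$ be the sum of these measures. Its first marginal is Lebesgue measure on $\Omega_0$, and its second marginal $\nu$ has density in $[1/(4K),4K]$. For each $u\in\mathcal F$, the optimal polynomials define $\psi\in W$ with $|\psi|\le C$ and
\begin{equation}\label{eq:coupling}
\int|u(x)-\psi(z)|^2\,d\pi\le3\err(u)^2+C2^{-J}.
\end{equation}

4. We replace $\pi$ by a bijection. Partition $\Omega$ into countably many dyadic cubes $X_k$ on which every $u\in\mathcal F$ oscillates by at most $2^{-J}$. Partition the slabs into finitely many boxes $Y_l$ on which the same is true of every $\psi\in W$ with $|\psi|\le C$. Both marginals are nonatomic. We can therefore partition each $Y_l$ into Borel sets $Y_{lk}$ and each $X_k$ into Borel sets $X_{lk}$, indexed by the pairs with $\pi(Y_l\times X_k)>0$, so that
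\[
|Y_{lk}|=\nu(X_{lk})=\pi(Y_l\times X_k).
\]
Between two standard Borel spaces with nonatomic probability measures there is a measure-preserving Borel bijection \cite[Theorem 17.41]{kechris}. Use one to map each $Y_{lk}$ onto $X_{lk}$. This defines a deformation $\D$ that carries Lebesgue measure to $\nu$. Moreover, $\norm{u\circ\D-\psi}_{L^2(\Omega_0)}$ differs from the square root of the left side of \eqref{eq:coupling} by at most $4\cdot2^{-J}$. \qed

\section{Proof of the upper bound in Theorem \ref{thm:l2}(i)}\label{app:low}

Let $h$ be a small dyadic number. Start from all dyadic cubes of side $h$, and repeatedly split a cube $Q$ of side $r$ into its $2^d$ children if $m(Q)>h^d(h/r)^{1/2}$. By \eqref{eq:mass}, at most $Ch^{-d}(r/h)^{1/2}$ cubes of side $r$ are split. The process therefore stops. We call the final cubes \emph{leaves}.

Let $u=Sf\in\mathcal F$. Lemma \ref{lem:local}(c), both inequalities in \eqref{eq:mass}, and $4-d\ge1$ give
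\begin{equation}\label{eq:leaves}
\sum_{Q\text{ leaf}}\int_Qe_{Q,f}^2\le C\sum_{r\le h}r^{4-d}h^d(h/r)^{1/2}\sum_{Q\text{ of side }r}m_{f^2}(Q)\le Ch^4,
\end{equation}
where $r$ runs over dyadic numbers.

Call a leaf \emph{full} if $|Q\cap\Omega|\ge|Q|/2$. For a full leaf, distribute $z$ uniformly on $Q$ with total mass $|Q\cap\Omega|$. Put $x=z$ if $z\in\Omega$, and otherwise choose $x$ uniformly in $Q\cap\Omega$. This is a chart with second marginal $1_{Q\cap\Omega}dx$. By Lemma \ref{lem:local}(a) and (b), in both cases
\[
|u(x)-P_{Q,f}(z)|\le C\big(e_{Q,f}(x)+e_{Q,f}(z)\big)
\]
almost everywhere. So the chart contributes at most $C\int_Qe_{Q,f}^2$ to $\err(u)^2$.

If $Q$ is not full, Lemma \ref{lem:local}(b) gives $a_{Q,f}^2|Q|\le C\int_Qe_{Q,f}^2$, and hence $\int_Qu^2\le C\int_Qe_{Q,f}^2$. We cover the part of $\Omega$ in all such leaves by a single product chart. The result is an atlas of distortion $1$, independent of $f$, and $\err(u)^2\le Ch^4$ by \eqref{eq:leaves}.

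There are at most $2h^{-d}$ full leaves of side $h$. Consequently at most $Ch^{-d}(r/h)^{1/2}$ full leaves have side $\le r$, and at most
\[
n_j:=1+\lceil Ch^{-d}2^{-j/(2d)}\rceil
\]
charts have mass $\le2^{-j}h^d$. Choose $J$ with $2^{-J}=h^4$. Then $h^{-d}\le n\le Ch^{-d}$, and Lemma \ref{lem:packing} applies. It gives error $Ch^2$ and distortion $4$, with a space of dimension at most $Ch^{-d}$ that does not depend on $\Omega$. The bound extends to all $f\in L^2$ by density.

Finally take $h$ comparable to $p^{-1/d}$. Here and below, bounded values of $p$ are covered by $W=\{0\}$. \qed

\section{Proof of the upper bound in Theorem \ref{thm:l2}(ii)}\label{app:high}

Let $d\ge4$, so that $1<\kappa\le2$. Let $h$ be a small dyadic number and $L:=\log(1/h)$. Throughout, $u=Sf$ with $|f|\le1$. We first show how to treat an exceptional set.

\begin{lemma}\label{lem:quantize}
Every Borel set $Z\subset\Omega$ has a partition into at most $Ch^{-d}$ Borel sets with the following property. For every $u\in\mathcal F$ there is a function $\bar u$, constant on each set, such that
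\[
\int_Z|u-\bar u|^2\le Ch^2(|Z|+h^\kappa).
\]
\end{lemma}
\begin{proof}
Fix a dyadic $\delta\in[h,1)$ and put $\tau:=(\delta/h)^{d-1}$. For a dyadic cube $R$ of side $\delta$, let $M_R:=\delta^{-d}m(R)$ and $g_R:=\avg_R|\nabla w|$. By \eqref{eq:bounded} and \eqref{eq:mass},
\[
\sum_R(M_R+g_R)\le C\delta^{-d}.
\]
Call $R$ \emph{heavy} if $M_R>1/2$; there are at most $C\delta^{-d}$ heavy cubes. Call a point $x$ \emph{$\delta$-bad} if it lies in a heavy cube $R$ and $e_R(x)>\delta\tau M_R$. By Lemma \ref{lem:local}(c), the $\delta$-bad points have measure at most
\begin{equation}\label{eq:bad}
C\delta^{-d}(\delta^{d-1}/\tau)^\kappa=Ch^\kappa(h/\delta)^d.
\end{equation}

Let $R$ be heavy. Poincar\'e's inequality and Lemma \ref{lem:local}(a), (c) give
\[
\sup_R|P_{R,1}-\avg_Rw|\le C\avg_R|P_{R,1}-\avg_Rw|\le C\delta(g_R+M_R).
\]
Hence $|w-\avg_Rw|\le C\delta\tau(g_R+M_R)$ at almost every point of $R$ that is not $\delta$-bad. Group these points by the integer part of $w/\delta$. This gives at most $C\tau(g_R+M_R)$ groups. By Lemma \ref{lem:torsion}, every $u$ has essential oscillation at most $C\delta$ on each group.

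The cubes that are not heavy form one further group, on which $|u|\le C\delta^2$ by Lemma \ref{lem:local}(d). So there are at most $C\tau\delta^{-d}=Ch^{-d}(h/\delta)$ groups at scale $\delta$. At scale $\delta=1$ we use the single group $\Omega$ and call no point bad.

Put each $x\in Z$ in its group at the smallest scale at which it is not bad. Summing over scales gives at most $Ch^{-d}$ sets. A point placed at scale $\delta>h$ is $(\delta/2)$-bad. By \eqref{eq:bad}, the squared error is at most
\[
Ch^2|Z|+C\sum_{\delta>h}\delta^2h^\kappa(h/\delta)^d\le Ch^2(|Z|+h^\kappa).\qedhere
\]
\end{proof}

1. We construct the mesh. Let $r_*$ be the dyadic number with $r_*\le h^{(d-1)/(d-2)}<2r_*$. Call a cube $Q$ \emph{loaded} if
\[
m'(Q):=\int\omega_Q^d\,d\lambda[1]>3A^dh^d.
\]
Start from the cubes of side $h$ and repeatedly split every loaded cube of side greater than $r_*$. Again we call the final cubes leaves.

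For a cube of side $r\in[r_*,h]$, the region $|y-x_Q|>1$ contributes at most $2A^dh^d$ to $m'(Q)$. The remaining contributions, summed over all cubes of side $r$, are at most $C\log(1/r)\le CL$. So at most $Ch^{-d}L$ cubes of each side are loaded, and there are at most $Ch^{-d}L^2$ leaves of side less than $h$.

The tripled leaves have bounded overlap. Indeed, suppose that $Q,Q'$ are leaves of sides $r$ and $r'\le r/4$ with $3Q\cap3Q'\ne\emptyset$. The parent $Q''$ of $Q'$ is loaded, has side $r''\le r/2$, and satisfies $|x_{Q''}-x_Q|\le Ar/2$. Therefore
\[
\frac{|y-x_Q|}{Ar}\le\frac12\,\frac{|y-x_{Q''}|}{Ar''}+\frac12,
\]
which implies $\omega_Q\ge\omega_{Q''}$. Then $Q$ is loaded and would have been split. Thus leaves whose triples meet have sides within a factor of two, and the claim follows.

2. We classify the leaves. For an unloaded leaf $Q$ of side $r$, put $t_Q:=r^{2-d}h^d$. Then $m(Q)\le m'(Q)\le Ch^d$, and since $r_*\le r\le h$,
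\begin{equation}\label{eq:t}
r^2\le t_Q\le Ch,\qquad t_Q^2|Q|\le Ch^{2+d+\kappa}.
\end{equation}
Lemma \ref{lem:local}(c) gives
\begin{gather}
|Q\cap\{e_Q>h\}|\le Ch^{d+\kappa},\label{eq:tail}\\
\int_Q\min(e_Q,h)^2\le h^{4+d}+C\int_{h^2}^ht\,(h^d/t)^\kappa\,dt\le Ch^{2+d+\kappa}L.\label{eq:truncated}
\end{gather}

Let $\Sigma$ be a $(d-1)$-dimensional disc of radius $r$, centered at the origin and orthogonal to $\nabla P_{Q,1}(x_Q)$. The mean of $|\cdot|^{2-d}$ over any translate of $\Sigma$ is at most $Cr^{2-d}$. So there is $C_0=C_0(d)$ such that, for every $z\in Q$, the set
\[
\Sigma_z:=\{y\in\Sigma:\ e_Q(z+y)\le C_0t_Q\}
\]
occupies at least half of $\Sigma$.

Call the unloaded leaf $Q$ \emph{active} if $a_Q>C_1t_Q$, and \emph{passive} otherwise. By Lemma \ref{lem:local}(b), we can fix $C_1=C_1(d)\ge1$ so large that, for active $Q$, almost every point of $3Q\cap\{e_Q\le C_0t_Q\}$ lies in $\Omega$.

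3. We define a chart for each active leaf $Q$. Let $G_Q:=Q\cap\Omega\cap\{e_Q\le h\}$, and distribute $z$ by Lebesgue measure on $Q$. If $z\in G_Q$, put $x=z$. Otherwise put $x=z+y$, with $y$ uniform on $\Sigma_z$.

The law of $y$ is at most twice the uniform law on $\Sigma$. So the second marginal has a density between $1_{G_Q}$ and $3\cdot1_{3Q\cap\Omega}$. By bounded overlap, these charts have total mass at most $C$. In particular, at most $Ch^{-d}$ active leaves have side $h$.

We claim that, almost everywhere for this chart,
\begin{equation}\label{eq:claim}
|u(x)-P_{Q,f}(z)|\le C\min(e_Q(z),h).
\end{equation}
If $z\in G_Q$, this is Lemma \ref{lem:local}(a). If $z\notin\Omega$ and $e_Q(z)\le h$, then Lemma \ref{lem:local}(b), (d) give
\[
|u(x)|+|P_{Q,f}(z)|\le C(a_Q+t_Q)\le Ca_Q\le Ce_Q(z).
\]

Now let $e_Q(z)>h$. Since $y\in\Sigma_z$, we have $|u(x)-P_{Q,f}(x)|\le Ct_Q\le Ch$. Take $\theta$ from Lemma \ref{lem:torsion} and write $P_{Q,f}=\theta P_{Q,1}+P_{Q,f-\theta}$. The second polynomial is small, because
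\[
\sup_{3Q}|P_{Q,f-\theta}|\le C\avg_Q\big(|u-\theta w|+e_Q\big)\le C(r+t_Q)\le Ch.
\]
For the first, $x-z$ is orthogonal to $\nabla P_{Q,1}(x_Q)$, so Lemma \ref{lem:local}(a) gives
\[
|P_{Q,1}(x)-P_{Q,1}(z)|\le Cr^2|\nabla^2P_{Q,1}|\le Cr^{2-d}m'(Q)\le Ch.
\]
This proves \eqref{eq:claim}. By \eqref{eq:truncated}, the active leaves together contribute at most $Ch^{2+\kappa}L^3$ to the squared error.

4. We cover the rest of $\Omega$. On a passive leaf, $|u|\le w\le Ct_Q$ by Lemma \ref{lem:local}(d). We use one product chart for the part of $\Omega$ in all passive leaves. Those of side $h$ have $t_Q=h^2$ and contribute at most $Ch^4|\Omega|$. The others contribute at most $Ch^{2+\kappa}L^2$ by \eqref{eq:t}.

Let $Z$ be the part of $\Omega$ that lies in a loaded leaf, or in $Q\setminus G_Q$ for an active leaf $Q$. Loaded leaves have side $r_*$, and $r_*^d\le h^{d+\kappa}$. Together with \eqref{eq:tail}, this gives $|Z|\le Ch^\kappa L^2$. The product charts of the sets in Lemma \ref{lem:quantize} contribute at most $Ch^{2+\kappa}L^2$.

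5. The second marginals of all these charts add up to a density between $1$ and $C$ on $\Omega$. Dividing by the total mass, we obtain an atlas of distortion $C$, independent of $f$, with at most $Ch^{-d}L^2$ charts and $\err(u)^2\le Ch^{2+\kappa}L^3$.

Apply Lemma \ref{lem:packing} with $2^{-J}=h^4$ and every $n_j=\lceil Ch^{-d}L^2\rceil$. It gives dimension at most $Ch^{-d}L^3$ and error at most $Ch^{1+\kappa/2}L^{3/2}$. Take $h^{-d}$ comparable to $p/(\log p)^3$. Since $1+\kappa/2=d\sigma$ and $\sigma\le1/2$, the error is at most $Cp^{-\sigma}(\log p)^3$. \qed

\section{Proof of the upper bound in Theorem \ref{thm:sup}}\label{app:sup}

Consider the dyadic cubes $Q$ of side $h$ that meet $\Omega$. Every nonempty relatively open subset of $Q\cap\Omega$ has positive measure. Hence Lemma \ref{lem:local}(d) and Lemma \ref{lem:torsion} hold at every point of $Q\cap\Omega$, by continuity.

By \eqref{eq:mass}, fewer than $n:=\lceil Ch^{-d}\rceil$ of these cubes have $m(Q)>h^d/2$; call them heavy. Cut $\Omega_0$ into $n$ equal slabs perpendicular to the first axis. Let $W$ consist of the functions that are affine in $z_1$ on each slab.

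Let $Q$ be heavy. The essential range of $w$ on $Q$ is an interval in $[0,\infty)$. Otherwise a truncation of $w$ would be a nonconstant two-valued $H^1$ function on a cube. Divide this interval into $k$ equal parts of length at most $h$, with $k=1$ if it is a point. Their preimages $E_1,\dots,E_k$, in increasing order, partition $Q\cap\Omega$, and each has positive measure.

Give $Q$ its own slab, cut this slab into $k$ equal thinner slabs, and map the $i$th onto $E_i$ by a Borel bijection. On the slab, $w\circ\D$ is then within $h$ of an affine function of $z_1$. By Lemma \ref{lem:torsion}, $(Sf)\circ\D$ is within $Ch$ of a multiple of that function whenever $|f|\le1$.

On the rest of $\Omega$ we have $|Sf|\le Ch^2$ by Lemma \ref{lem:local}(d). If this set is nonempty, map one more slab onto it. If some slabs remain unused, choose one of the target sets above; every $Sf$ oscillates by at most $Ch$ on it. Split it into sets of positive measure, one for its original preimage and one for each unused slab, and redefine $\D$ accordingly. The uniform error is at most $Ch$, and $\dim W=2n$. \qed

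\section{Proof of the lower bounds in Theorems \ref{thm:l2} and \ref{thm:sup}}\label{app:lower}

Let $\xi_1,\dots,\xi_n$ be vectors in a Hilbert space and let $\dim W\le p$. Averaging over signs gives
\begin{equation}\label{eq:signs}
\sum_i\dist(\xi_i,W)^2\le\max_{\pm}\dist\Big(\sum_i\pm\xi_i,W\Big)^2.
\end{equation}
If moreover $\norm{\sum_it_i\xi_i}\ge\beta|t|$ for all $t\in\R^n$, then
\begin{equation}\label{eq:rank}
\sum_i\dist(\xi_i,W)^2\ge\beta^2(n-p).
\end{equation}
Indeed, the left side is the squared Hilbert--Schmidt norm of the map that sends $t$ to the projection of $\sum_it_i\xi_i$ on $W^\perp$. This map is bounded below by $\beta$ on a subspace of dimension at least $n-p$.

1. For Theorem \ref{thm:l2}(i), take $\Omega=V$ and any deformation $\D$ of distortion at most $K$. Cut $V$ into $n=h^{-d}$ equal cubes with corners $x_i$, where $2p\le n\le Cp$. Put $\phi_i:=ch^2\phi((\cdot-x_i)/h)$. Every sum $\sum_i\pm\phi_i$ is a solution with $|f|\le1$. The functions $\xi_i:=\phi_i\circ\D$ have disjoint supports, and $\norm{\xi_i}^2\ge ch^{4+d}$. By \eqref{eq:signs} and \eqref{eq:rank}, the squared error is at least $ch^4$.

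2. We prove the other two bounds together. Let $\mathcal G:=V'\cap2s\mathbb Z^d$, which has $n\ge cs^{-d}$ points. By the Gilbert--Varshamov bound, there are at least $2^{cn}$ subsets of $\mathcal G$ any two of which differ in at least $n/4$ points.

Suppose that a space $W$ of dimension at most $p$ and deformations $\D_I$ achieve error at most $\varepsilon$ on the corresponding domains $\Omega_I$ of Section \ref{sec:perforated}. Take two of the subsets, ordered so that $\#(I\setminus I')\ge n/8$. Lemma \ref{lem:separation} gives
\[
|F_I\circ\D_I-F_{I'}\circ\D_{I'}|\ge cs\qquad\text{on }\ \D_I^{-1}\Big(\bigcup_{b\in I\setminus I'}N_b\Big).
\]
This set is nonempty. In the setting of Theorem \ref{thm:l2}(ii) it has measure at least $cs^\kappa$, by \eqref{eq:distortion}. So the functions $F_I\circ\D_I$ are $\eta$-separated, where
\[
\eta=cs\ \text{ in the uniform norm},\qquad\eta=cs^{1+\kappa/2}=cs^{d\sigma}\ \text{ in }L^2(\Omega_0).
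\]

Suppose that $\varepsilon\le\eta/(4(d+1))$. Approximating each component produces $2^{cn}$ points that are $\eta/2$-separated and lie in a ball of radius $C$ in the normed space $W^{d+1}$. Comparing volumes, we get
\[
2^{cn}\le(C/\eta)^{(d+1)p},\qquad\text{hence}\qquad s^{-d}\le Cp\log(1/s).
\]
This is false when $s^{-d}=C'p\log p$ with a sufficiently large constant $C'$. For that value of $s$ we conclude that $\varepsilon\ge c\eta$, which gives both lower bounds. \qed

\section{Proof of Theorem \ref{thm:d2e}}\label{app:d2e}

1. The zero extensions of the solutions are uniformly bounded in $H_0^1(V)$. Piecewise constants on a uniform grid therefore give the upper bound, by Poincar\'e's inequality.

2. Let $W\subset L^2(V)$ have dimension at most $p$ and error $\varepsilon$. We use the notation of Section \ref{sec:perforated}. For a constant $M\ge6$ to be fixed, put
\[
\mathcal L:=V'\cap M\rho\mathbb Z^d,\qquad O:=V\setminus\bigcup_{b\in\mathcal L}\overline B(b,\rho).
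\]
All norms and distances in this step are those of $L^2(O)$, and $s$ is so small that $M\rho\le s$.

If $I\subset\mathcal L$ is $2s$-separated, each sum $\alpha\sum_{b\in I}\pm\chi_b$ equals $u_{I_1}-u_{I_2}$ for a partition $I=I_1\cup I_2$. Since $O\subset\Omega_{I_1}\cap\Omega_{I_2}$, this sum is within $2\varepsilon$ of $W$. The set $\mathcal L$ is a union of at most $C(s/\rho)^d$ such sets $I$. Hence \eqref{eq:signs} gives
\begin{equation}\label{eq:d2eupper}
\sum_{b\in\mathcal L}\dist(\chi_b,W)^2\le C(s/\rho)^d\varepsilon^2.
\end{equation}

Let $\zeta_b:=\zeta((\cdot-b)/(3\rho))$. The functions $\Delta\zeta_b$, $b\in\mathcal L$, have disjoint supports inside $O$ and norm $C\rho^{d/2-2}$. By \eqref{eq:chi},
\[
\int_O\chi_b\,\Delta\zeta_{b'}=-\gamma s^d\delta_{bb'}+E_{bb'},\qquad|E_{bb'}|\le C\rho^d1_{\{|b-b'|\le2s\}}.
\]
The row and column sums of $|E_{bb'}|$ are at most $C(s/M)^d$, with $C$ independent of $M$. Fix $M$ so that they are at most $\gamma s^d/2$. Schur's test and Bessel's inequality then give
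\[
\Big\|\sum_{b\in\mathcal L}t_b\chi_b\Big\|\ge cs^d\rho^{2-d/2}|t|\qquad\text{for all }t\in\R^{\mathcal L}.
\]

Choose $s$ so that $\rho=c'p^{-1/d}$, with $c'$ so small that $\#\mathcal L\ge2p$. By \eqref{eq:rank}, the left side of \eqref{eq:d2eupper} is at least $cs^{2d}\rho^{4-2d}$. Therefore $\varepsilon^2\ge cs^d\rho^{4-d}$. This equals $c\rho^2$ for $d\ge3$, and it is at least $c\rho^2/\log(1/\rho)$ for $d=2$.

3. Let $W\subset L^\infty(V)$ be finite-dimensional, with uniform error $\varepsilon$. Fix $b\in V'$, take $I=\{b\}$, and let $s\to0$. Choose $\psi_s\in W$ with $|\psi_s-u_I|\le\varepsilon$ a.e.\ on $\Omega_I$.

Restriction to $V\setminus B(b,\rho_0)$ is injective on $W$ for some $\rho_0>0$, because the kernels of these restrictions decrease to $\{0\}$. So the $\psi_s$ are bounded in $W$, and a subsequence converges in $L^\infty(V)$ to some $\psi$. Since $u_I=\alpha\phi$ outside $B(b,s)$, we have $|\psi-\alpha\phi|\le\varepsilon$ a.e.\ on $V$.

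For each $s$, however, there is a set of positive measure next to the hole on which $\phi=1$ and $u_I\le\alpha/2$. Thus $\alpha/2\le2\varepsilon+\norm{\psi_s-\psi}_{\infty}$. Passing to the limit gives $\varepsilon\ge\alpha/4$. \qed

\end{document}
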